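# Distributed least squares with arbitrary messages: round lower bounds and matching protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient descent minimizes a distributed quadratic with condition number $\kappa$ in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. The known matching lower bounds restrict how messages are formed, and Arjevani and Shamir asked for multi-round lower bounds with no such restriction. We prove one, using noiseless linear regression with independent Gaussian samples as the hard instance. If two machines each hold $(1+\gamma)d/2$ samples in $\mathbb R^d$ and exchange $B$ arbitrary bits in $R$ rounds, then with high probability their error is at least $c\gamma\exp(-CR(\gamma+B/d^2))$. The condition number is $O(\gamma^{-2})$, so the accelerated rate remains optimal even with $d^2/\sqrt\kappa$ bits of communication. For fixed $\gamma$ and small error $\alpha$, we determine the round complexity at every budget $B\ge Cd\log(1/\alpha)$: it is $\Theta\big(1+\frac{\log(1/\alpha)}{1+B/d^2}\big)$. We also obtain a multi-pass streaming lower bound for linear systems.

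## 1 Introduction

We consider distributed least squares, where machine $i\in\{1,2\}$ holds a matrix $X_i\in\mathbb R^{m\times d}$ and labels $y_i\in\mathbb R^m$, and the machines communicate in order to solve

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad \|X_1x-y_1\|^2+\|X_2x-y_2\|^2. \tag{1}
$$

Local computation is free. The costs are the number of rounds $R$ and the total number of bits $B$.

There are two classical strategies. One machine can describe its entire loss to the other, which takes one round and about $d^2$ numbers. Alternatively, the machines can run an accelerated gradient method, which sends $d$ numbers per round and needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds to reach excess loss $\varepsilon$.

Arjevani and Shamir [AS15] showed that the second strategy is optimal among algorithms that generate vectors by prescribed operations on gradients and Hessians. For unrestricted algorithms they proved a lower bound for a single round, and they left the multi-round case open. The restriction matters, because a general message can be a sketch, a hash, a partial preconditioner, or any other function of the local data. A machine can also add to such a description over many rounds.

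This leaves two questions. Can unrestricted messages with far fewer than $d^2$ bits reduce the number of rounds? And how does the number of rounds fall once the budget exceeds $d^2$?

### 1.1 Our contributions

We address both questions for Gaussian data with $2m=(1+\gamma)d$, where $\kappa=O(\gamma^{-2})$.

1. **A lower bound for arbitrary messages** (Section 3): every protocol has error at least $c\gamma\exp(-CR(\gamma+B/d^2))$ with high probability. The bound holds for all $R$ and $B$, and the machines may reuse their data in every round.

2. **Matching protocols** (Sections 4 and 5): a quantized heavy-ball method shows that the bound is tight for budgets up to $\gamma d^2$. Iterative refinement shows that it is tight for budgets above $Cd^2\log(1/\gamma)$. For fixed $\gamma$ the two protocols give the entire tradeoff. As $\gamma\to0$, we do not determine the round complexity between these two budgets.

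3. **The question of Arjevani and Shamir** (Section 5): minimizing the average of two smooth, strongly convex quadratics on $\mathbb R^D$ takes $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds at high accuracy. This holds for every protocol that uses at most $D^2/(\sqrt\kappa\log^2(1/\varepsilon))$ bits.

4. **Multi-pass streaming** (Section 5): solving the same linear system to error $\alpha$ with at most $\gamma^2d^2/\log(1/\alpha)$ bits of memory takes $\Omega(\gamma^{-1}\log(1/\alpha))$ passes.

### 1.2 Related work

Round lower bounds for distributed optimization are usually proved under span or oracle assumptions [AS15, SBB+17, WWS+18]. Lower bounds for randomized linear algebra likewise restrict access to matrix-vector products [SER18, BHSW20]. Another line of work allows arbitrary messages and studies total communication [TL87, ZDJW13, VWW20, KA21, GLP+24]. A bound on total communication does not by itself limit the number of rounds when the budget is much larger than necessary. Pointer chasing gives round hierarchies [NW93], but its direct encoding as a linear system has inputs of nearly linear size, which a machine could send in full within our budgets. For users who each hold one sample, Dagan and Feldman [DF20] proved one-round lower bounds for convex optimization and also asked about more rounds.

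The closest techniques come from memory-bounded regression. Dagan, Kur and Shamir [DKS19] proved quadratic space lower bounds for one pass. Sharan, Sidford and Valiant [SSV19] showed that subquadratic memory forces $\Omega(d\log\log(1/\alpha))$ Gaussian samples. A recent preprint [Ope26] obtains $\Omega(d\log(1/\alpha))$ in the noiseless case, by showing that a $B$-bit summary of a block of fresh samples carries roughly $O(d+B/d)$ information about the parameter. Our Lemma 5 is an estimate of that kind. It does not suffice here, because our samples are reused and the dependence on $\kappa$ requires a loss of only $O(\gamma d+B/d)$ per round. For that we use a sharp inequality on sections of sets. Klartag and Regev [KR11] earlier used estimates for random subspaces to prove communication lower bounds.

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The ball of radius $\rho$ around $x$ is $\mathbb B(x,\rho)$, its volume in $\mathbb R^d$ is $V(\rho)$, and $|E|$ is Lebesgue measure. The letters $c,C$ denote positive universal constants that may change between occurrences, while constants with subscripts are fixed. We assume $d$ exceeds a universal constant. We write $X$ for the matrix obtained by stacking $X_1$ and $X_2$, and set $H=X^\top X$.

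**Definition 1.** In an *$(R,B)$-protocol*, the machines alternately send $R\ge1$ messages of total length at most $B$ bits. Each message is a nonempty word from a prefix-free code determined by the earlier messages. It may be any measurable function of the sender's input, the earlier messages, and public or private random coins. At the end, a designated machine computes $\hat\theta$ from its input, the transcript and the coins.

In particular $R\le B$, and for fixed coins there are at most $2^B$ transcripts. A round in which both machines speak counts as two rounds here.

**Definition 2.** In the *Gaussian instance*, $\theta$ is uniform on $\mathbb B(0,1)$, the matrix $X$ has independent $N(0,1)$ entries and is independent of $\theta$, and $y_i=X_i\theta$. We denote this law by $P$.

Suppose that $2m=(1+\gamma)d$ with $0<\gamma\le1/5$. By the results in Appendix A, with probability at least $1-3e^{-c\gamma d}$,

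$$
c_0\gamma\sqrt d\le\sigma_{\min}(X)\le\sigma_{\max}(X)\le3\sqrt d. \tag{2}
$$

On this event, problem (1) has the unique solution $\theta$ and condition number $O(\gamma^{-2})$.

We will use the standard rectangle property. For a deterministic protocol and a sequence $\tau$ of $t$ messages, the indicator that the transcript begins with $\tau$ factors as

$$
\phi_1^\tau(X_1,y_1)\,\phi_2^\tau(X_2,y_2),\qquad \phi_i^\tau\in\{0,1\}. \tag{3}
$$

Here $\phi_i^\tau$ checks that the messages attributed to machine $i$ are the ones it would send. Appending a message changes only the sender's factor.

## 3 Hardness of least squares in few rounds

Our main result bounds the rate of convergence of every protocol. Its proof is in Appendix B.

**Theorem 1.** *Let $C\log d/d\le\gamma\le1/5$ and $m\le(1+\gamma)d/2$. On the Gaussian instance, every $(R,B)$-protocol satisfies*

$$
P\left(\|\hat\theta-\theta\|\le c\gamma\exp\left(-CR\Big(\gamma+\frac B{d^2}\Big)\right)\right)\le e^{-c\gamma d}.
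$$

Thus the first $\gamma d^2$ bits improve the exponent of accelerated gradient descent by at most a constant factor. The bound also holds with independent label noise, which the machines could add themselves. It holds for any number of broadcasting machines that can be divided into two groups with at most $m$ samples each.

By (3), the likelihood of a transcript is a product of two functions of $\theta$, one for each machine. The proof measures each factor by the logarithm $s_i$ of the ratio between its value at the truth and a local average. We show that, with high probability, every transcript is balanced:

$$
s_1\le(1+O(\gamma))\,s_2+O(\gamma d+B/d),
$$

and likewise with the machines exchanged. A message changes only one of the two quantities, so neither can grow quickly. Obtaining so small an additive term requires a particular local average. We center it at a point whose displacement from $\theta$ lies mostly along the small singular directions of $X$.

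This recursion alone allows $s_i$ to grow exponentially, and would give only a $\log\log(1/\alpha)$ dependence on the accuracy. After every $1/\gamma$ rounds we therefore move to a smaller neighborhood of $\theta$, where we show that $s_1$ and $s_2$ are again small.

## 4 Matching protocols

Both protocols in this section are quantized forms of standard methods. We include them to show that Theorem 1 is tight, and analyze them in Appendix C. Throughout, $2m=(1+\gamma)d$ with $0<\gamma\le1/5$.

To *send a vector with range $D$ and error $\delta D$* means to send the index of the nearest point in a fixed $\delta D$-net of the ball of radius $D$. In any $n$-dimensional normed space, this takes $\lceil n\log_2(3/\delta)\rceil$ bits for $\delta\le1$.

### 4.1 Small budgets

Both local losses are minimized at $\theta$, so each local gradient shrinks with the distance to $\theta$. Asi, Chadha, Cheng and Duchi [ACCD22] use this fact to reduce privacy noise over time. Here it lets the quantization range decrease geometrically, much as in [LKH22], within the heavy-ball method [Pol64].

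**Algorithm 1 (quantized heavy ball).** Set

$$
\mu=\Big(\frac{c_0\gamma}3\Big)^2,\quad h=\frac4{(1+\sqrt\mu)^2},\quad \beta=\Big(\frac{1-\sqrt\mu}{1+\sqrt\mu}\Big)^2,\quad D_t=\frac8{\sqrt\mu}\Big(1-\frac{\sqrt\mu}2\Big)^t.
$$

Starting from $x_{-1}=x_0=0$, repeat:

1. Machine $i$ sends an approximation $\tilde g_i$ of $X_i^\top(X_ix_t-y_i)/(9d)$, with range $D_t$ and error $\mu D_t/128$.
2. Both machines set $x_{t+1}=x_t-h(\tilde g_1+\tilde g_2)+\beta(x_t-x_{t-1})$.

**Theorem 2.** *On the event (2), Algorithm 1 reaches error $\alpha\in(0,1)$ in $O(\gamma^{-1}\log(1/(\gamma\alpha)))$ rounds, with $O(d\log(1/\gamma))$ bits per round.*

### 4.2 Large budgets

With more than $d^2$ bits, the machines can publish a preconditioner once and use it in every later round.

**Algorithm 2 (quantized iterative refinement).** Fix a precision parameter $b$. Machine $i$ sends an approximation $\tilde X_i$ of $X_i$, with range $3\sqrt d$ and error $2^{-b}\sqrt d$ in spectral norm. Set $x_0=0$ and $D_t=2^{-bt/2}$, and repeat:

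1. Machine $i$ sends an approximation $\tilde r_i$ of $y_i-X_ix_t$, with range $3\sqrt d\,D_t$ and error $2^{-b}\sqrt d\,D_t$.
2. Both machines set $x_{t+1}=x_t+\tilde X^+\tilde r$, where $\tilde X$ and $\tilde r$ are the stacked approximations and $\tilde X^+$ is the pseudoinverse.

**Theorem 3.** *Let $b\ge C\log(1/\gamma)$. On the event (2), Algorithm 2 reaches error $\alpha\in(0,1)$ in $O(1+\log(1/\alpha)/b)$ rounds, with $O(d^2b+d\log(1/\alpha))$ bits in total.*

## 5 Optimality and consequences

We now compare the bounds and apply them to other models. The proofs are in Appendix D. Let $R^\star(\alpha,B)$ be the least $R$ for which some $(R,B)$-protocol has error at most $\alpha$ with probability at least $1/2$ on the Gaussian instance.

**Corollary 1.** *Let $2m=(1+\gamma)d$ with $C\log d/d\le\gamma\le1/5$, and let $\alpha\le c\gamma^2$. Then*

$$
R^\star(\alpha,B)=
\begin{cases}
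\Theta\big(\gamma^{-1}\log\frac1\alpha\big) & \text{if } C\,\frac d\gamma\log\frac1\gamma\log\frac1\alpha\le B\le\gamma d^2,\\[4pt]
\Theta\big(1+\frac{d^2}B\log\frac1\alpha\big) & \text{if } B\ge C\big(d^2\log\frac1\gamma+d\log\frac1\alpha\big).
\end{cases}
$$

*For fixed $\gamma$, with constants that depend on $\gamma$, every $B\ge Cd\log(1/\alpha)$ satisfies*

$$
R^\star(\alpha,B)=\Theta\Big(1+\frac{\log(1/\alpha)}{1+B/d^2}\Big).
$$

In the Gaussian instance only the sum of the losses is strongly convex, whereas the lower bound in [AS15] has strongly convex local losses. A reduction covers that setting too.

**Corollary 2.** *Let $\kappa\ge C$, $\varepsilon\le\kappa^{-C}$ and $D\ge C\kappa\log(1/\varepsilon)$. Consider pairs of $1$-smooth, $(1/\kappa)$-strongly convex quadratics on $\mathbb R^D$ whose average has its minimizer in the unit ball. Suppose that, on every such pair, a protocol minimizes the average to excess loss $\varepsilon$ with probability at least $1/2$. If it uses at most*

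$$
\frac{D^2}{\sqrt\kappa\,\log^2(1/\varepsilon)}
$$

*bits, then it uses $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds.*

Some limit on the number of bits is necessary, since an unbounded message solves the problem in one round. Corollary 2 imposes no other restriction.

Finally, a streaming algorithm gives a protocol whose messages are its memory states.

**Corollary 3.** *Under the assumptions of Corollary 1, suppose an algorithm makes $p$ passes over the $2m$ samples, keeps $S$ bits between samples, and has error at most $\alpha$ with probability at least $1/2$. Then*

$$
p\,\big(\gamma+pS/d^2\big)\ge c\log(1/\alpha).
$$

*In particular, $S\le\gamma^2d^2/\log(1/\alpha)$ implies $p=\Omega(\gamma^{-1}\log(1/\alpha))$.*

For small $\gamma$, the window $\gamma d^2\ll B\ll d^2\log(1/\gamma)$ remains open. Theorem 1 allows a speedup throughout this window, and we have no protocol that attains it.

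## A Results from previous work

### A.1 The Busemann–Straus–Grinberg inequality

Let $1\le k<n$, let $U$ be a uniformly random $k$-dimensional subspace of $\mathbb R^n$, and let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. Every bounded Borel set $K\subset\mathbb R^n$ satisfies [BS60, Gri91, Gar07]

$$
\mathbb E\,[\operatorname{vol}_k(K\cap U)^n]\le\omega_k^n\,\omega_n^{-k}\operatorname{vol}_n(K)^k.
$$

For a bounded Borel function $h\ge0$ on the unit sphere, let $\mathcal Rh(U)$ be its average over the unit sphere of $U$. Applying the inequality to the star-shaped set with radial function $h^{1/k}$ gives

$$
\|\mathcal Rh\|_{L^n}\le\|h\|_{L^{n/k}}, \tag{4}
$$

where both norms use uniform probability measures.

### A.2 Gaussian matrices

Let $G$ be an $N\times n$ standard Gaussian matrix with $N\ge n$. For $t>0$, we have [DS01, RV09]

$$
\Pr\big(\|G\|>\sqrt N+\sqrt n+t\big)\le e^{-t^2/2},
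$$

$$
\Pr\big(\sigma_{\min}(G)\le t(\sqrt N-\sqrt{n-1})\big)\le(Ct)^{N-n+1}+e^{-cN}.
$$

The law of $S=G^\top G$ is the Wishart law $W_n(N)$. We use three of its properties [Mui82, Chapter 3].

- Its density is proportional to $(\det S)^{(N-n-1)/2}e^{-\operatorname{tr}S/2}$.
- The determinant $\det S$ is distributed as a product of independent variables $\chi^2_{N-n+1},\dots,\chi^2_N$.
- For a set $I$ of $l$ coordinates, $((S^{-1})_{II})^{-1}$ has law $W_l(N-n+l)$.

## B Proofs from Section 3

Theorem 1 follows from the next proposition.

**Proposition 1.** *Let $q=2m-d$ satisfy $C\log d\le q\le d/5$. Put $\gamma=q/d$ and $\Lambda=d+B/q$. Every $(R,B)$-protocol satisfies*

$$
P\Big(\|\hat\theta-\theta\|\le\gamma\,e^{-C(1+\gamma R)\Lambda/d}\Big)\le e^{-cq}.
$$

*Proof of Theorem 1.* Let $\eta=\gamma+B/d^2$ and $\gamma_*=\min\{\eta,1/5\}$. A protocol can ignore samples, so we may increase $m$ to $\lfloor(1+\gamma_*)d/2\rfloor$. Then $q/d\in[\gamma_*/2,\gamma_*]$ and $\Lambda/d\le3\eta/\gamma_*$. Since $R\ge1$,

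$$
(1+Rq/d)\,\Lambda/d\le3\eta/\gamma_*+3R\eta\le3+18R\eta.
$$

Apply Proposition 1 and use $\gamma_*\ge\gamma$. ∎

For the rest of this appendix we assume the hypotheses of Proposition 1, so that $m\le3d/5$. By conditioning on all random coins, we may take the protocol to be deterministic. We write $\tau_t$ for its first $t$ messages, and set

$$
k=d+1-m,\qquad \Delta=\sqrt{d/q},\qquad u=\gamma\Lambda=q+B/d,\qquad j=\lfloor d/10\rfloor.
$$

> **Proof outline**
>
> 1. Lemmas 1 and 2 introduce an auxiliary vector $w$, which we use to define the quantities $s_1,s_2$ at each scale.
> 2. Lemmas 3 and 4 show that $s_1$ and $s_2$ stay balanced.
> 3. Lemmas 5 and 6 bound a likelihood by its local averages outside a small set.
> 4. Lemma 7 shows that the transcript reveals little about $w$.
> 5. Lemma 8 uses steps 3 and 4 to reset $s_1,s_2$ at a smaller scale.

### B.1 An auxiliary vector

For $\nu\ge1$, let

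$$
p_\nu(w)=\frac{\Gamma((\nu+d)/2)}{\pi^{d/2}\,\Gamma(\nu/2)}\,(1+\|w\|^2)^{-(\nu+d)/2}.
$$

This is the density of $g/\chi_\nu$, where $g\sim N(0,I_d)$ is independent of $\chi_\nu$.

Define a law $Q$ as follows. Draw $\theta$ uniformly from $\mathbb B(0,1)$, and independently draw $w\sim p_q$. Given $(\theta,w)$, draw the rows of $X$ independently from $N(0,(I+ww^\top)^{-1})$, and set $y_i=X_i\theta$. The machines do not see $w$. Let $\mathcal A=\{w:\Delta/2\le\|w\|\le2\Delta\}$.

**Lemma 1.**

1. *Under $Q$, we have $H\sim W_d(2m-1)$ and $w\mid X\sim N(0,H^{-1})$.*
2. *For the two laws of $(\theta,X)$, both $\mathbb E_P[dP/dQ]$ and $\mathbb E_Q[dQ/dP]$ are at most $d^2$.*
3. *We have $Q(w\notin\mathcal A)\le4e^{-cq}$, and on $\mathcal A$,*

$$
p_q\le e^{Cq}p_1,\qquad p_1\le4^d/V(2\Delta),\qquad p_q\ge C^{-d}/V(\Delta).
$$

*Proof.* Since $(q+d)/2=m$, the joint density of $(X,w)$ is proportional to $\exp(-\operatorname{tr}H/2-w^\top Hw/2)$. Integrating out $w$ shows that $dQ/dP$ is proportional to $(\det H)^{-1/2}$. This proves the first claim.

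By Jensen's inequality, both expectations in the second claim are at most

$$
\mathbb E_P[\det H]\;\mathbb E_P[(\det H)^{-1}]=\prod_{l=q+1}^{2m}\frac l{l-2}=\frac{2m(2m-1)}{q(q-1)}\le d^2.
$$

The probability bound in the third claim follows from $\|w\|^2\sim\chi_d^2/\chi_q^2$. We have $\Gamma((q+d)/2)\le d^{(q-1)/2}\,\Gamma((1+d)/2)$, so Stirling's formula gives, on $\mathcal A$,

$$
p_q/p_1\le e^{Cq}(d/q)^{(q-1)/2}(4q/d)^{(q-1)/2}\le e^{Cq}.
$$

A radially decreasing probability density is at most $1/V(\|w\|)$ at $w$, which gives the bound on $p_1$. Finally, $p_q$ varies by a factor of at most $16^m$ on $\mathcal A$ and gives $\mathcal A$ mass at least $1/2$. Hence $p_q\ge16^{-m}/(2V(2\Delta))$ there. ∎

For a sequence $\tau$ of $t$ messages, define

$$
a_i(\theta,w)=\mathbb E\,\phi_i^\tau(X_i,X_i\theta),
$$

where $X_i$ has independent $N(0,(I+ww^\top)^{-1})$ rows. We suppress $\tau$ in this notation. By (3),

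$$
Q(\tau\mid\theta,w)=a_1(\theta,w)\,a_2(\theta,w),\qquad P(\tau\mid\theta)=a_1(\theta,0)\,a_2(\theta,0).
$$

A *scale* is a number $\rho\in(0,\gamma]$. At scale $\rho$, put $r=\rho/(2\Delta)$ and $z=\theta-rw$, so that $\|\theta-z\|\le\rho$ when $w\in\mathcal A$. Define

$$
\bar a_i(z)=\int a_i(z+rw',w')\,p_1(w')\,dw',\qquad s_i=\log\frac{a_i(z+rw,w)}{\bar a_i(z)}.
$$

We write $s_i(t,\rho)$ for the value of $s_i$ at the realized $(\tau_t,z,w)$. It is finite almost surely, and $s_i(0,\rho)=0$. It does not change when the other machine speaks.

For fixed $z$, the product $\bar a_1(z)\bar a_2(z)$ is the probability of $\tau$ under a pair of independent inputs. Therefore

$$
\sum_\tau\bar a_1(z)\,\bar a_2(z)=1. \tag{5}
$$

**Lemma 2.** *Fix $t$ and a scale $\rho$. Every measurable $\Phi(\tau,z,w)\ge0$ satisfies*

$$
\mathbb E_Q[\Phi\,\mathbf 1\{w\in\mathcal A\}]\le e^{Cq}\sup_z\sum_\tau\int_{\mathcal A}\Phi\,a_1a_2\,p_1(w)\,dw,
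$$

*where $a_1$ and $a_2$ are evaluated at $(z+rw,w)$.*

*Proof.* The joint density of $(\theta,w,\tau)$ is $\mathbf 1\{\|\theta\|\le1\}\,p_q(w)\,a_1a_2/V(1)$. At fixed $w\in\mathcal A$, substitute $z=\theta-rw$. Then $\|z\|\le1+\gamma$, and $V(1+\gamma)/V(1)\le e^q$. Now use $p_q\le e^{Cq}p_1$. ∎

### B.2 The two likelihoods stay balanced

Fix $\tau$, $i$, $z$ and a scale $\rho$. In the *reference experiment*, we draw $w\sim p_1$, draw the rows of $X_i$ independently from $N(0,(I+ww^\top)^{-1})$, and set $\theta=z+rw$ and $y_i=X_i\theta$. The event $\phi_i^\tau=1$ then has probability $\bar a_i(z)$.

**Lemma 3.** *We have*

$$
\int a_i(z+rw,w)^{(d+1)/m}\,p_1(w)\,dw\le\bar a_i(z)^{d/m}. \tag{6}
$$

*Moreover, in the reference experiment, every function $\hat\theta$ of $(X_i,y_i)$ and every $\delta>0$ satisfy*

$$
\Pr\big(\phi_i^\tau=1,\ w\in\mathcal A,\ \|\hat\theta-\theta\|\le\delta\big)\le2\,\bar a_i(z)\,(16\delta/\rho)^{d-m}. \tag{7}
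$$

*Proof.* Let $n=d+1$. Draw $v$ uniformly from the unit sphere in $\mathbb R^n$, and let $W$ have $m$ independent rows that are standard Gaussian in $v^\perp$. Then $w=(v_1,\dots,v_d)/v_n$ has density $p_1$. Also $W=[X_i,\,-X_iw]$, where the rows of $X_i$ have covariance $(I+ww^\top)^{-1}$. This realizes the reference experiment, and the input $(X_i,\,X_iz+rX_iw)$ is a function of $W$.

By rotation invariance, $\ker W$ is a uniformly random $k$-dimensional subspace, and given $W$, the vector $v$ is uniform on the unit sphere of $\ker W$.

Put $\psi(v)=\mathbb E[\phi_i^\tau\mid v]=a_i(z+rw,w)$ and $h=\psi^{k/m}$. Since $k+m=n$, Hölder's inequality and (4) give

$$
\mathbb E\,\psi^{n/m}=\mathbb E[\phi_i^\tau h(v)]=\mathbb E[\phi_i^\tau\,\mathcal Rh(\ker W)]\le\bar a_i(z)^{1-1/n}\big(\mathbb E\,\psi^{n/m}\big)^{k/n}.
$$

Rearranging proves (6).

For (7), condition on $W$ and let $\hat w=(\hat\theta-z)/r$. On the stated event, $\|w-\hat w\|\le2\Delta\delta/\rho$ and $\|w\|\ge\Delta/2$. Hence one of $\pm v$ is within $8\delta/\rho$ of the unit vector in the direction $(\hat w,1)$. This confines $v$ to two caps of chordal radius $16\delta/\rho$ in the unit sphere of $\ker W$. A cap of chordal radius $t$ has measure at most $t^{k-1}$, and $k-1=d-m$. ∎

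**Lemma 4.** *Fix $t$ and a scale $\rho$. Then*

$$
Q\Big(w\in\mathcal A,\ \ s_1(t,\rho)>\frac mk\big(s_2(t,\rho)+Cu\big)\Big)\le e^{-u},
$$

*and the same holds with the machines exchanged.*

*Proof.* Take $\Phi=\exp(\frac km s_1-s_2)$. Wherever $a_1a_2>0$,

$$
\Phi\,a_1a_2=a_1^{(d+1)/m}\,\bar a_1^{-k/m}\,\bar a_2.
$$

By (6), the integral of this expression against $p_1$ is at most $\bar a_1^{1-1/m}\bar a_2\le(\bar a_1\bar a_2)^{1-1/m}$. There are at most $2^B$ sequences $\tau$, so (5) and Hölder's inequality bound the sum over $\tau$ by $2^{B/m}$. Lemma 2 now gives

$$
\mathbb E_Q[\Phi\,\mathbf 1\{w\in\mathcal A\}]\le e^{Cq}2^{B/m}\le e^{Cu}.
$$

Markov's inequality completes the proof. ∎

### B.3 Local averages of a likelihood

In this subsection, $G$ is an $m\times d$ standard Gaussian matrix, $\phi$ is any measurable function with values in $[0,1]$, and $a(\theta)=\mathbb E\,\phi(G,G\theta)$. Let $T_\rho a(x)$ be the average of $a$ under $N(x,\rho^2I/d)$. Comparing Gaussian densities pointwise gives

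$$
T_\rho a(x)\le(2e)^d\,T_{2\rho}a(x')\qquad\text{whenever }\|x-x'\|\le2\rho. \tag{8}
$$

The next proof uses the energy method for projections [Kau68] in multilinear form, as in [Dru84]. See [Ope26] for related estimates in Gaussian regression.

**Lemma 5.** *Let $\nu$ be uniform on a subset of $\mathbb B(x_0,\rho)$ of positive volume. Suppose that $\nu(\mathbb B(x,\delta))\le(2\delta/\rho)^{4d/5}$ for all $x$ and $\delta>0$. Then*

$$
\int a\,d\nu\le C^d\,\big(T_\rho a(x_0)\big)^{1-1/j}.
$$

*Proof.* Replacing $\phi(G,y)$ by $\phi(G,Gx_0+\rho y)$, we may assume $x_0=0$ and $\rho=1$.

Let $F$ be an affine subspace of dimension at most $j$, and let $\delta\le1$. The points of $\mathbb B(0,1)$ within distance $\delta$ of $F$ are covered by $(3/\delta)^j$ balls of radius $2\delta$. Their $\nu$-measure is therefore at most $C^d\delta^{7d/10}$. Since $m\le3d/5$, integrating this tail bound gives

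$$
\int\operatorname{dist}(\theta,F)^{-m}\,d\nu(\theta)\le C^d. \tag{9}
$$

Let $\nu_G$ be the density of $G\theta$ for $\theta\sim\nu$, and let $\varphi_\epsilon$ be the density of $N(0,\epsilon^2I_m)$. Since $\nu_G*\varphi_\epsilon\to\nu_G$ almost everywhere, Fatou's lemma gives

$$
\mathbb E\int\nu_G^j\,dy\le\liminf_{\epsilon\to0}\int\mathbb E\prod_{l=2}^j\varphi_\epsilon\big(G(\theta_1-\theta_l)\big)\,d\nu^{\otimes j}.
$$

The expectation on the right is at most the maximum of the joint Gaussian density of $(G(\theta_1-\theta_l))_{l=2}^j$. This maximum equals

$$
(2\pi)^{-m(j-1)/2}\prod_{l=2}^j\operatorname{dist}\big(\theta_l,\operatorname{aff}(\theta_1,\dots,\theta_{l-1})\big)^{-m}.
$$

Applying (9) successively to $\theta_j,\dots,\theta_2$ yields $\mathbb E\int\nu_G^j\,dy\le C^{dj}$.

Let $\lambda_G$ be the density of $G\theta$ for $\theta\sim N(0,I/d)$, and put $Y=\int(\nu_G/\lambda_G)^j\lambda_G\,dy$. The variable $Y$ is unchanged if $G$ is multiplied on the left by an invertible matrix. It therefore depends only on the row space of $G$, and is independent of $GG^\top$.

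The event $\det(GG^\top)\le2d^m$ has probability at least $1/2$. On this event, every $y=G\theta$ with $\|\theta\|\le1$ satisfies

$$
\lambda_G(y)\ge(2\pi/d)^{-m/2}\det(GG^\top)^{-1/2}e^{-d/2}\ge C^{-d}.
$$

Hence $\mathbb EY\le2C^{d(j-1)}\,\mathbb E\int\nu_G^j\,dy\le C^{dj}$. Finally, Hölder's inequality and $0\le\phi\le1$ give

$$
\int a\,d\nu=\mathbb E\int\phi(G,y)\,\nu_G(y)\,dy\le\big(T_1a(0)\big)^{1-1/j}(\mathbb EY)^{1/j}.\qquad∎
$$

**Lemma 6.** *Fix $\rho>0$ and an integer $N\ge1$. Put $\rho_l=2^{-l}\rho$ and $\tilde a=\frac1N\sum_{l=0}^{N-1}T_{2\rho_l}a$. There is a set $E$ with $|E\cap\mathbb B(x,\rho)|\le2^{-Nd/5}V(\rho)$ for all $x$, such that*

$$
a(\theta)\le C_*^d\,\big(N\tilde a(z)\big)^{1-1/j}\qquad\text{whenever }\theta\notin E\text{ and }\|z-\theta\|\le\rho_N. \tag{10}
$$

*Proof.* Let $E$ be the set of $\theta$ for which the inequality in (10) fails for some $z\in\mathbb B(\theta,\rho_N)$. It is measurable because $\tilde a$ is continuous. Suppose that $E'=E\cap\mathbb B(x,\rho)$ has volume greater than $2^{-Nd/5}V(\rho)$.

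Consider the ratio $|E'\cap\mathbb B(x_0,\rho_l)|/\rho_l^{4d/5}$ over all centers $x_0$ and integers $l\ge0$. At $(x,0)$ it exceeds $V(1)\rho_N^{d/5}$, while for $l\ge N$ it is at most this value. By continuity and compactness, its maximum is attained at some $(x_0,l)$ with $l<N$.

Let $\nu$ be uniform on $E'\cap\mathbb B(x_0,\rho_l)$. A ball of radius $\delta\le\rho_l$ lies in a concentric ball of radius $\rho_{l'}\le2\delta$ for some $l'$. By maximality, $\nu$ therefore satisfies the hypothesis of Lemma 5 at radius $\rho_l$.

If $\theta\in\mathbb B(x_0,\rho_l)$ and $\|z-\theta\|\le\rho_N$, then (8) gives $T_{\rho_l}a(x_0)\le(2e)^dN\tilde a(z)$. Every $\theta\in E'\cap\mathbb B(x_0,\rho_l)$ thus satisfies

$$
a(\theta)>\Big(\frac{C_*}{2e}\Big)^d\big(T_{\rho_l}a(x_0)\big)^{1-1/j}.
$$

For a large enough universal $C_*$, this contradicts Lemma 5. ∎

### B.4 The transcript reveals little about $w$

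**Lemma 7.** *There is an event $\mathcal W\subseteq\{w\in\mathcal A\}$ with $Q(\mathcal W)\ge1-Cde^{-cq}$ on which*

$$
Q(\tau_t\mid\theta,w)\le e^{C\Lambda}\,P(\tau_t\mid\theta)\qquad\text{for all }t\le R.
$$

*Proof.* Condition on $\theta$, so that the transcript is a function of $X$. We first prove the following claim. If each complete transcript $\tau$ is assigned a set $S_\tau\subset\mathbb R^d$ of volume at most $e^{-C'\Lambda}V(\Delta)$, where $C'$ is a large universal constant, then

$$
Q(w\in S_{\tau_R})\le Cde^{-cq}. \tag{11}
$$

*Step 1: $w$ is far from any fixed subspace of small dimension.* Choose $\lfloor d/q\rfloor$ disjoint blocks $I$ of $q$ coordinates. By Lemma 1 and Appendix A.2, each matrix $((H^{-1})_{II})^{-1}$ has law $W_q(2q-1)$. Call $H$ *good* if all these matrices have norm at most $12q$. This fails with probability at most $de^{-q/2}$.

Fix a good $H$ and a subspace $F$ of dimension at most $q/2$, and let $F_I$ be its projection onto the block $I$. The Gaussian vector $w_I$ has covariance at least $1/(12q)$ times the identity, and $F_I$ has codimension at least $q/2$. Hence $\operatorname{dist}(w_I,F_I)^2\ge1/48$ except with probability $e^{-cq}$. Summing over blocks,

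$$
Q\big(\operatorname{dist}(w,F)<\Delta/10\ \big|\ X\big)\le\epsilon_0:=de^{-cq}.
$$

*Step 2: independent copies of $w$.* Let $J=\lfloor q/2\rfloor$. Given $X$, draw $w_1,\dots,w_J$ independently from $N(0,H^{-1})$. For a fixed set $S$, let $\mathcal G_S$ be the event that every $w_l$ lies in $S$ and has distance at least $\Delta/10$ from the span of its predecessors. By Step 1, if $H$ is good and $Q(w\in S\mid X)\ge2\epsilon_0$, then $Q(\mathcal G_S\mid X)\ge\epsilon_0^J$.

Now integrate out $H$ using the Wishart density, and put $\Psi=I+\sum_{i<l}w_iw_i^\top$. The conditional density of $w_l$ given its predecessors is

$$
(\det\Psi)^{-1/2}\,p_{q+l-1}(\Psi^{-1/2}w_l).
$$

Here $\det\Psi\ge1$, and $\|\Psi^{-1/2}w_l\|$ is at least the distance from $w_l$ to the span of its predecessors. When that distance is at least $\Delta/10$, the density is at most $1/V(\Delta/10)$. Therefore

$$
Q(\mathcal G_S)\le\big(10^d|S|/V(\Delta)\big)^J.
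$$

*Step 3: a union bound.* By Step 2, the probability that $H$ is good and some $\tau$ has $Q(w\in S_\tau\mid X)\ge2\epsilon_0$ is at most

$$
2^B\big(10^de^{-C'\Lambda}/\epsilon_0\big)^J\le e^{-q}.
$$

The last inequality holds for large $C'$ because $\Lambda\ge d$ and $J\Lambda\ge(qd+B)/3$. This proves (11).

*Step 4: conclusion.* For a complete transcript $\tau$, let $S_\tau$ be the set of $w$ at which the conditional density $Q(w\mid\tau_t,\theta)$ exceeds $e^{(C'+2)\Lambda}/V(\Delta)$ for some prefix $\tau_t$. There are $R+1\le e^{2\Lambda}$ prefixes, so $|S_\tau|\le e^{-C'\Lambda}V(\Delta)$ and (11) applies. When $w\in\mathcal A\setminus S_{\tau_R}$, Bayes' rule and Lemma 1 give

$$
Q(\tau_t\mid\theta,w)=Q(\tau_t\mid\theta)\,\frac{Q(w\mid\tau_t,\theta)}{p_q(w)}\le e^{C\Lambda}\,Q(\tau_t\mid\theta).
$$

By Lemma 1 and data processing for the $\chi^2$-divergence, $\mathbb E_Q[Q(\tau_t\mid\theta)/P(\tau_t\mid\theta)]\le d^2$. So $Q(\tau_t\mid\theta)\le e^{3\Lambda}P(\tau_t\mid\theta)$ for all $t$, except with probability $d^2e^{-\Lambda}\le e^{-q}$. Intersecting these events gives $\mathcal W$. ∎

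### B.5 Moving to a smaller scale

Write $s(t,\rho)=\max\{0,s_1(t,\rho),s_2(t,\rho)\}$. In the next lemma, the bound at the new scale does not depend on the bound $K$ at the old one.

**Lemma 8.** *There are universal constants $C_0,C_1$ with the following property. Fix $t$, a scale $\rho$, and $0\le K\le d\Lambda$, and let $N=\lceil C_1(K+\Lambda)/d\rceil$. Then*

$$
Q\big(\mathcal W,\ \ s(t,\rho)\le K,\ \ s(t,2^{-N}\rho)>C_0\Lambda\big)\le4e^{-u}.
$$

*Proof.* For each $\tau$, apply Lemma 6 to $a_1(\cdot,0)$ and $a_2(\cdot,0)$. Let $E_\tau$ be the union of the two exceptional sets, and put $M(\tau,x)=\tilde a_1(x)\tilde a_2(x)$. As in (5), we have $\sum_\tau M(\tau,x)=1$ for every $x$.

First we show that $\theta$ avoids $E_{\tau_t}$. At scale $\rho$, take $\Phi=\mathbf 1\{s_1,s_2\le K,\ z+rw\in E_\tau\}$. Then

$$
\Phi\,a_1a_2\le e^{2K}\,\bar a_1\bar a_2\,\mathbf 1\{z+rw\in E_\tau\}.
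$$

Lemma 2, equation (5) and the bound $p_1\le4^d/V(2\Delta)$ on $\mathcal A$ give, for large $C_1$,

$$
Q\big(w\in\mathcal A,\ s(t,\rho)\le K,\ \theta\in E_{\tau_t}\big)\le e^{Cq+2K}\,4^d\cdot2\cdot2^{-Nd/5}\le e^{-u}.
$$

Next put $L=a_1(\theta,w)a_2(\theta,w)=Q(\tau_t\mid\theta,w)$. Since there are at most $2^B$ sequences $\tau$, we have $L\ge2^{-B}e^{-u}$ except with probability $e^{-u}$.

Suppose now that $\mathcal W$ holds, $\theta\notin E_{\tau_t}$, and $L\ge2^{-B}e^{-u}$. Let $z'$ be the point $z$ at scale $2^{-N}\rho$, so that $\|z'-\theta\|\le2^{-N}\rho$. Lemma 7 and (10) give

$$
L\le e^{C\Lambda}\,a_1(\theta,0)\,a_2(\theta,0)\le e^{C\Lambda}\big(N^2M(\tau_t,z')\big)^{1-1/j}.
$$

Raise this to the power $j/(j-1)\le2$. We have $L^{-1/(j-1)}\le e^{(B+u)/(j-1)}\le e^{C\Lambda}$, and $N\le e^\Lambda$ because $d$ is large. Hence, for a universal $C_2$,

$$
2^{-B}e^{-u}\le L\le e^{C_2\Lambda}\,M(\tau_t,z'). \tag{12}
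$$

From here on we work at scale $2^{-N}\rho$. Inequality (6) can be written as

$$
\int a_i^{1/m}\,e^{(d/m)s_i}\,p_1(w)\,dw\le1.
$$

Since $a_i\ge L$ and $d\ge m$, for fixed $(\tau,z')$ the set of $w$ with $L\ge2^{-B}e^{-u}$ and $s_i>C_0\Lambda$ has $p_1$-measure at most $e^{(B+u)/m-C_0\Lambda}$.

Apply Lemma 2 to the indicator that (12) holds and $s_i>C_0\Lambda$. Bound $a_1a_2$ using (12), and sum $M$ over $\tau$. The probability of this event, together with $w\in\mathcal A$, is at most

$$
\exp\big(Cq+C_2\Lambda+(B+u)/m-C_0\Lambda\big)\le e^{-u}
$$

for large $C_0$. Adding the two values of $i$ to the two earlier exceptional events proves the lemma. ∎

### B.6 Proof of Proposition 1

Divide the rounds into consecutive blocks of $T=\lceil1/\gamma\rceil$ rounds, where the last block may be shorter. There are at most $1+\gamma R$ blocks. We assign a deterministic scale $\rho$ to each block and maintain the bound $s(t,\rho)\le C_0\Lambda$ at its start. Initially $\rho=\gamma$ and $s(0,\gamma)=0$.

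In each round, the listener's value of $s_i$ stays the same. Lemma 4 bounds the speaker's new value in terms of it. Thus, on $\mathcal W$ and outside an event of probability $e^{-u}$,

$$
s(t,\rho)\le\frac mk\big(s(t-1,\rho)+Cu\big).
$$

We have $1\le m/k\le(1+\gamma)/(1-\gamma)\le e^{3\gamma}$ and $T\le2/\gamma$, so $Tu\le2\Lambda$. At the end of the block, therefore,

$$
s(t,\rho)\le e^6(C_0\Lambda+CTu)\le C_3\Lambda.
$$

Lemma 8 with $K=C_3\Lambda$ restores the bound $C_0\Lambda$ at the scale $2^{-N}\rho$, where $N\le C\Lambda/d$. We use this scale for the next block.

After the last block we have $s(R,\rho_*)\le C_0\Lambda$ at a deterministic scale

$$
\rho_*\ge\gamma\,e^{-C(1+\gamma R)\Lambda/d}.
$$

Since $Re^{-u}\le Be^{-B/d}e^{-q}\le de^{-q}$, the exceptional events, including the complement of $\mathcal W$, have total probability at most $Cde^{-cq}$.

Suppose that machine 1 produces $\hat\theta$; the other case is symmetric. Apply Lemma 2 at scale $\rho_*$ with

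$$
\Phi=\mathbf 1\{s_2\le C_0\Lambda\}\;Q\big(\|\hat\theta-\theta\|\le\delta\ \big|\ \tau,\theta,w\big).
$$

The two inputs are independent given $(\theta,w)$. So the conditional probability in $\Phi$, multiplied by $a_1$, is the probability given $(\theta,w)$ that $\phi_1^\tau=1$ and $\|\hat\theta(\tau,X_1,y_1)-\theta\|\le\delta$. Using $a_2\le e^{C_0\Lambda}\bar a_2$, then (7) and (5), we obtain

$$
Q\big(w\in\mathcal A,\ s_2(R,\rho_*)\le C_0\Lambda,\ \|\hat\theta-\theta\|\le\delta\big)\le2e^{Cq+C_0\Lambda}(16\delta/\rho_*)^{d-m}.
$$

Since $d-m\ge2d/5$, the right side is at most $e^{-q}$ for $\delta=\rho_*e^{-C\Lambda/d}$. Hence $Q(\|\hat\theta-\theta\|\le\delta)\le Cde^{-cq}$.

This event depends only on $(\theta,X)$. The Cauchy–Schwarz inequality and Lemma 1 give

$$
P(\|\hat\theta-\theta\|\le\delta)\le d\,\big(Cde^{-cq}\big)^{1/2}.
$$

Because $q\ge C\log d$, this is at most $e^{-cq}$ after adjusting the constants. ∎

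## C Proofs from Section 4

### C.1 Proof of Theorem 2

Let $A=H/(9d)$, whose spectrum lies in $[\mu,1]$ by (2). Put $e_t=x_t-\theta$ and $\varrho=1-\sqrt\mu/2$. We prove by induction that $\|e_t\|\le D_t$.

If $\|e_t\|\le D_t$, both local gradients are within range. Then

$$
e_{t+1}=\big((1+\beta)I-hA\big)e_t-\beta e_{t-1}+\xi_t,\qquad\|\xi_t\|\le\mu D_t/16.
$$

Let $M_t$ be the matrix solution of the unperturbed recurrence with $M_{-1}=0$ and $M_0=I$. For each eigenvalue $\lambda$ of $A$, both roots of $\zeta^2-(1+\beta-h\lambda)\zeta+\beta$ have modulus $\sqrt\beta\le\varrho^2$. Hence $\|M_t\|\le(t+1)\varrho^{2t}$. We have

$$
e_t=(M_t-\beta M_{t-1})e_0+\sum_{l<t}M_l\,\xi_{t-1-l}.
$$

Since $\|e_0\|\le1$, the first term has norm at most $(2t+1)\varrho^{2t}\le2\varrho^t/(1-\varrho)=D_t/2$. The sum has norm at most

$$
\frac{\mu D_{t-1}}{16}\sum_{l\ge0}(l+1)\varrho^l=\frac{D_{t-1}}4\le\frac{D_t}2.
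$$

This completes the induction. We have $D_t\le\alpha$ after $O(\gamma^{-1}\log(1/(\gamma\alpha)))$ iterations, and each message has $O(d\log(1/\mu))$ bits. ∎

### C.2 Proof of Theorem 3

By (2) and the choice of $b$, we have $\|\tilde X-X\|\le2^{1-b}\sqrt d\le\sigma_{\min}(X)/2$. Suppose that $\|x_t-\theta\|\le D_t$. Then the residual $r_t=X(\theta-x_t)$ is within range on both machines, and

$$
x_{t+1}-\theta=\tilde X^+\big[(\tilde X-X)(x_t-\theta)+(\tilde r-r_t)\big].
$$

Its norm is at most $8\cdot2^{-b}D_t/(c_0\gamma)\le D_{t+1}$. So $\lceil2\log_2(1/\alpha)/b\rceil$ iterations suffice. The matrices cost $O(d^2b)$ bits, and each iteration costs $O(db)$ bits. ∎

## D Proofs from Section 5

### D.1 Proofs of Corollaries 1 and 3

By Theorem 1, success probability at least $1/3$ requires $\alpha\ge c\gamma\exp(-CR(\gamma+B/d^2))$. When $\alpha\le c\gamma^2$ for a small enough $c$, this implies

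$$
R\,\big(\gamma+B/d^2\big)\ge c\log(1/\alpha). \tag{13}
$$

Together with $R\ge1$, this gives all the lower bounds in Corollary 1. The first upper bound is Theorem 2. The second is Theorem 3 with $b=cB/d^2$. For fixed $\gamma$, use Theorem 3 when its budget condition holds and Theorem 2 otherwise.

For Corollary 3, give the first $m$ samples of the stream to machine 1 and the rest to machine 2. They simulate the algorithm by exchanging its memory state, with $R=2p$ and $B=2pS$. Inequality (13) gives the first claim. If $S\le\gamma^2d^2/\log(1/\alpha)$ and $p\le\gamma^{-1}\log(1/\alpha)$, then $pS/d^2\le\gamma$, and the second claim follows. ∎

### D.2 Proof of Corollary 2

Let $L=\lfloor\frac18\log_2(1/\varepsilon)\rfloor$ and $d=\lfloor D/L\rfloor$. Choose $m$ so that $\gamma=(2m-d)/d$ lies in $[C_4/\sqrt\kappa,\,2C_4/\sqrt\kappa]$, where $C_4\ge1$ is a large constant. The assumptions on $\kappa$ and $D$ make this possible and give $C\log d/d\le\gamma\le1/5$.

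Given a Gaussian instance, machine $i$ forms the following quadratic in $(x_1,\dots,x_L)\in\mathbb R^{Ld}$, with the convention $x_0=0$:

$$
f_i(x)=\sum_{l=1}^L\left(\frac{\|X_ix_l-2^{-l}y_i\|^2}{36d}+\frac2\kappa\Big\|x_l-\frac{x_{l-1}}2\Big\|^2\right).
$$

On the remaining $D-Ld$ coordinates it adds half the squared norm. The second terms in the sum have Hessian between $I/\kappa$ and $9I/\kappa$. On the event (2), the first terms have Hessian between $0$ and $I/2$. Thus each $f_i$ is $1$-smooth and $(1/\kappa)$-strongly convex.

Substitute $e_l=x_l-2^{-l}\theta$, so that $e_0=-\theta$. With $A=H/(36d)$ and $\lambda=4/\kappa$,

$$
f_1+f_2=\sum_{l=1}^L\Big(e_l^\top Ae_l+\lambda\big\|e_l-\tfrac12e_{l-1}\big\|^2\Big).
$$

By (2) and the choice of $C_4$, we have $A\succeq4\lambda I$. With the convention $e_{L+1}=0$, the minimizer satisfies

$$
\Big(A+\lambda I+\tfrac\lambda4\mathbf 1\{l<L\}\,I\Big)e_l=\tfrac\lambda2(e_{l-1}+e_{l+1}).
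$$

Hence $\|e_l\|\le(\|e_{l-1}\|+\|e_{l+1}\|)/10$. Backward induction gives $\|e_l\|\le\|e_{l-1}\|/9$, so $\|e_l\|\le9^{-l}$. In particular, the minimizer has squared norm at most $\sum_{l\ge1}(2^{-l}+9^{-l})^2<1$, and the pair $(f_1,f_2)$ is admissible.

A point $\hat x$ with excess loss at most $\varepsilon$ is within $\sqrt{2\kappa\varepsilon}\le\varepsilon^{1/4}\le4^{-L}$ of the minimizer. The estimate $\hat\theta=2^L\hat x_L$ then satisfies

$$
\|\hat\theta-\theta\|\le2^{-L}+(2/9)^L\le4\varepsilon^{1/8}=:\alpha.
$$

We have obtained a protocol for the Gaussian instance with error at most $\alpha$ and success probability at least $1/3$. The assumption $\varepsilon\le\kappa^{-C}$ gives $\alpha\le c\gamma^2$. Since $D\le2Ld$, the protocol uses at most $d^2/\sqrt\kappa\le\gamma d^2$ bits. Inequality (13) now yields $R=\Omega(\sqrt\kappa\log(1/\varepsilon))$. ∎
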